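# Exact Budgeted Greedy for Influence Maximization and Weighted Set Cover in O(N + n log n) Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a sample of reverse reachable sets of total size $N$ over $n$ nodes, a cost for each node, and a budget, the *budgeted greedy* algorithm repeatedly takes the affordable node that covers the most new sets per unit cost. With equal costs it runs in linear time. With unequal costs, the usual heap implementation pays a logarithmic factor on each of the $N$ updates, and the known faster methods round the ratios. We ask whether this factor is necessary, and show that it is not.

Our deterministic algorithm makes exactly the greedy choices, for arbitrary positive real costs, in $O(N+n\log n)$ time on a RAM that can compare integer multiples of two costs. This is optimal if the seeds must be reported in the order of selection. In the same time, we compute the fractional-knapsack upper bound of Bian et al. for every greedy prefix. If each cost is an integer that fits in a machine word, the time is $O(N)$ plus one sort of the costs. The results assume that all sampled sets have equal weight, and they do not count the time to draw the sample. They also apply to Chvátal's greedy algorithm for weighted set cover.

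## 1. INTRODUCTION

The *budgeted influence maximization (BIM)* problem asks for a set of users, of total cost at most $B$, that influences as many users as possible in expectation. Scalable algorithms first sample reverse reachable (RR) sets [5], and then solve a budgeted coverage problem on the sample. The standard tool for the second step is the budgeted greedy algorithm [17]. With an unlimited budget, it is Chvátal's algorithm for weighted set cover [8].

Bian, Guo, Wang and Yu [4] point out that costs make this step harder to implement. With equal costs, the priorities are small integers and a bucket queue gives linear time. With unequal costs, they are fractions with unrelated denominators. The IMAGE framework of [4] therefore rounds the ratios to powers of $1-\xi$, which weakens its guarantee. It also limits the time spent on its upper bounds for the optimum.

This raises a basic question: *apart from sorting the costs once, is exact greedy any slower with costs than without them?* To our knowledge, the best running time in the literature for real costs is $O(n+N\log n)$, obtained with a heap. Fibonacci heaps [13] do not help. They make it cheap to move a key towards the top, whereas covering a set moves keys away from the top.

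We answer the question in the negative. All ratios that a node can ever have are multiples of one real number, and we arrange these multiples before the selection starts. Our contributions are as follows.

- We implement exact budgeted greedy, for real costs, in $O(N+n\log n)$ time (Theorem 2). The bound is optimal when the selection order is part of the output (Theorem 4).
- In the same time, we compute the upper bound of [4] for all prefixes, as well as the $1/2$-approximate Greedy+Max solution [22] (Theorem 2).
- For word-size integer costs, the time is $O(N)$ plus that of sorting $n$ integers. Computing the greedy order is then equivalent to sorting (Theorem 3).
- We sort the $n^2$ products of $n$ positive reals with the integers $1,\dots,n$ in $O(n^2)$ time (Corollary 1). This is a special case of $X+Y$ sorting, in multiplicative form.

These are worst-case results about exact selection, and we report no experiments. If the costs have only $O(\log N)$ bits, or may be rounded to that precision, radix sorting already suffices. The difficulty lies in ratios that agree in many leading digits without being equal.

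## 2. PRELIMINARIES

### 2.1 Problem Definition

Let $V$ be a set of $n\ge2$ nodes with costs $c(v)>0$. Let $\mathcal R$ be a collection of nonempty subsets of $V$, each given as a list. We write $\Lambda(S)$ for the number of members of $\mathcal R$ that meet $S$, and $\Lambda(v|S)=\Lambda(S\cup\{v\})-\Lambda(S)$. We assume nothing about how $\mathcal R$ was generated.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $d_v$ | the initial coverage $\Lambda(\{v\})$ |
| $N$ | the total size of the RR sets, equal to $\sum_v d_v$ |
| $a_v$ | $1/c(v)$ |
| $g_v$ | $\Lambda(v\mid S)$ for the current seed set $S$ |
| $\ell$ | $\max\{2,\lceil\log_2 n\rceil\}$ |
| $D_0$ | $\ell^{4/3}$, the boundary between small and large nodes |

**Definition 1** (Budgeted Greedy). *Start with $S=\emptyset$. While some node is unexamined, examine the unexamined node $u$ that maximizes $\Lambda(u|S)/c(u)$, breaking ties by smallest identifier. Append $u$ to $S$ if $c(S)+c(u)\le B$. The set of the first $i$ appended nodes is denoted $S_i$.*

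The versions in [4, 17] finish by comparing $S$ with the best affordable single node, which takes $O(n)$ further time. For weighted set cover, the nodes play the role of the sets and the members of $\mathcal R$ are the elements.

**Model of computation.** We use a RAM with $\Theta(\log(N+n))$-bit words and the usual integer operations. Costs are kept in separate real registers. A *cost test* returns the sign of $p\,c(u)-q\,c(v)$, for positive integers $p,q\le(N+n)^{O(1)}$, in unit time. In particular, one test compares $p\,a_u$ with $q\,a_v$. We also add and subtract costs and compare the results with $B$. Reporting the value of an upper bound takes $O(1)$ further real arithmetic operations. We never take the floor of a real number as a primitive step.

### 2.2 Existing Solutions Revisited

**Maintaining the ratios.** An inverted index lists the RR sets that contain each node. When an RR set is first covered, we decrement $g_v$ for each of its members. There are at most $N$ decrements in total, and each may cost $\Theta(\log n)$ in a heap.

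No general-purpose priority queue avoids this trade-off. A comparison-based structure that spends $O(1)$ amortized comparisons per insertion and deletion needs $\Omega(n)$ comparisons to find its extreme key [6]. We must therefore use the arithmetic relations between the keys.

**Bounding the optimum.** For a set $S$, define
$$U(S)=\Lambda(S)+\max\Big\{\sum_v x_v\,\Lambda(v|S)\ :\ x\in[0,1]^V,\ \sum_v x_v\,c(v)\le B\Big\}.$$
By submodularity, $U(S)$ is at least the coverage of every feasible set. The refined bound of [4] is $\min_i U(S_i)$. Evaluating it directly requires one fractional knapsack over all nodes for every prefix [4, 20].

## 3. PROPOSED FRAMEWORK

### 3.1 Overview

A *pair* is a tuple $(v,j)$ with $1\le j\le d_v$, and its *ratio* is $j\,a_v$. There are $N$ pairs. We order them by decreasing ratio, breaking ties by node identifier. Two pairs of the same node have different ratios, so this order is total. A *chain* is an array of pairs that is sorted in this order.

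We do not need to sort all the pairs. A partition into a few chains is enough, and the main technical result constructs one.

**Theorem 1.** *The $N$ pairs can be partitioned into $O(\log(N+n))$ chains in $O(N+n\log n)$ time.*

We call a node *small* if $d_v\le D_0$ and *large* otherwise. The two kinds need different methods, given in Sections 3.2 and 3.3. We first show how the chains are used. Call $(v,j)$ *live* if $v$ is unexamined and $j\le g_v$, and *dead* otherwise.

```
Algorithm 1: Chain-Greedy
Input: RR sets, costs, budget B, a partition of the pairs into chains
1  S ← ∅;  g_v ← d_v for every node v
2  loop
3      in every chain, move the cursor past dead pairs
4      if all chains are exhausted then break
5      (u, j) ← the earliest pair under a cursor;  mark u examined
6      if c(S) + c(u) ≤ B then
7          append u to S
8          foreach RR set R that u newly covers do
9              foreach v ∈ R do g_v ← g_v − 1
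10 examine the remaining nodes by identifier, appending each that fits
```

**Lemma 1.** *Given $h\ge1$ chains, Algorithm 1 examines the nodes in the order of Definition 1 and takes $O(N+nh)$ time.*

*Proof.* A dead pair never becomes live again, so Line 5 finds the earliest live pair. The earliest live pair of a node $v$ is $(v,g_v)$, whose ratio is $\Lambda(v|S)/c(v)$. Hence $u$ is the greedy choice. When no live pair remains, all unexamined nodes have ratio zero, and Line 10 follows the tie rule.

The cursors advance at most $N$ times, and Line 9 performs at most $N$ decrements. There are at most $n+1$ iterations, each with $O(h)$ other work. □

**Example 1.** Let the nodes $x,y,z$, in identifier order, cost $2,3,5$. Let $\mathcal R=\{\{x,y\},\{x,z\},\{y\},\{y,z\}\}$ and $B=5$. The order of the pairs is
$$(x,2),\ (y,3),\ (y,2),\ (x,1),\ (z,2),\ (y,1),\ (z,1).$$
Selecting $x$ lowers $g_y$ to $2$. The pair $(y,3)$ is now dead, and the cursor reaches $(y,2)$ without any reordering. □

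### 3.2 Nodes with Small Coverage

Once the nodes are sorted by cost, the pairs with a fixed multiplier $j$ form a chain. This gives up to $D_0$ chains, which is too many, and merging them costs a factor $\log\ell$ per pair, which is too much.

We instead merge only a sparse set of multipliers, and obtain the other pairs by scaling. Let $F=D_0^{2/3}=\ell^{8/9}$. Call a positive integer *basic* if it is prime or at most $F$. The next fact is due to Erdős [10]; its short proof is in the appendix.

**Lemma 2.** *Every positive integer $j\le D_0$ can be written as $j=k(j)\cdot i(j)$, where $k(j)\le F$ is an integer and $i(j)$ is basic.*

**Lemma 3.** *Given the nodes sorted by cost and identifier, the pairs of the small nodes can be partitioned into at most $\ell$ chains in $O(N+n\ell)$ time.*

*Proof.* Tabulate the factorizations of Lemma 2 in $\ell^{O(1)}=O(n)$ time. Call a pair $(v,i)$ of a small node *basic* if $i$ is basic. One pass over the sorted nodes builds a chain of basic pairs for each $i$. Merge these at most $D_0$ chains into one chain $L$, at a cost of $O(\log\ell)$ per basic pair.

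A node has at most $F$ basic pairs with $i\le F$, and they cost $O(F\log\ell)=O(\ell)$. It has further basic pairs only if $d_v>F$, and their multipliers are prime. By Chebyshev's bound, there are $O(d_v/\log d_v)=O(d_v/\log\ell)$ of them, so they cost $O(d_v)$. Thus $L$ is built in $O(N+n\ell)$ time.

Now scan $L$. On reading $(v,i)$, go through the integers $j$ with $i(j)=i$ in increasing order, as long as $j\le d_v$. Append each $(v,j)$ to the output list numbered $k(j)$. Since $i(j)\le j$, every pair of a small node is produced exactly once, and the scan takes $O(N)$ time.

In output list $k$, every ratio is $k$ times the ratio of the basic pair that produced it. Scaling preserves the order, including ties, so the list is a chain. There are at most $F\le\ell$ lists. □

### 3.3 Nodes with Large Coverage

**Grouping.** Assign each large node to the *class* $D$, where $D$ is the least power of two with $D\ge d_v$. There are $O(\log N)$ classes.

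Within a class, scan the nodes by increasing $a_v$. The first node opens a group, and its value $b=a_v$ is the *anchor* of that group. A later node joins the current group if $a_v\le Db$, and otherwise opens a new group with its own value as anchor.

All ratios in a group with anchor $b$ lie in $[b,D^2b]$, and the anchor two groups later exceeds $D^2b$. Hence the sorted odd-numbered groups can be concatenated into one chain, and the even-numbered groups into another.

It remains to sort one group. Let it have $m$ nodes, with $a_v\in[b,Db]$. We give every node all the multipliers $1,\dots,D$, and discard the extra pairs at the end. Set
$$r=1+\lfloor4\log_D m\rfloor,\qquad M=(2r+2)\,D^{2r+1}.$$
Since $D^r\le Dm^4$, we have $M=(mD)^{O(1)}$.

**Coarse order.** Put $(v,j)$ into the *bucket* with index $\lfloor Mja_v/b\rfloor$. These indices can be found with cost tests, as follows. For each node, compute $A_v=\lfloor MDa_v/b\rfloor$ by binary search, using $O(\log(mD))$ tests. Then
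$$jA_v/D\ \le\ Mja_v/b\ <\ jA_v/D+1 .$$
So the index is $\lfloor jA_v/D\rfloor$ or the next integer, and one more test decides which.

The indices are at most $MD^2=(mD)^{O(1)}$. Radix sort in base $mD$ therefore orders the nonempty buckets in $O(mD)$ time. Ratios in one bucket are at least $b$ and differ by less than $b/M$. Consequently,
$$\Big|\ln\frac{j\,a_u}{i\,a_v}\Big|<\frac1M\quad\text{whenever }(u,j)\text{ and }(v,i)\text{ share a bucket.}\tag{1}$$

**Fine order.** Sorting every bucket separately would bring the logarithm back. We instead use one sort of the *nodes* to order many buckets.

**Example 2.** Let $a_x=1+\alpha$, $a_y=\frac32(1+\beta)$ and $a_z=2(1+\gamma)$, where $\alpha,\beta,\gamma$ are tiny. Near-ties occur between $(x,3)$ and $(y,2)$, between $(x,2)$ and $(z,1)$, and between $(y,4)$ and $(z,3)$. Divide the three values by the labels $1,\frac32,2$. Sorting the quotients $1+\alpha,1+\beta,1+\gamma$ resolves all these near-ties. □

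A labeling of this kind need not exist for the whole group. The multipliers along a long cycle of near-ties can have a product that is close to $1$ but different from it. On a short cycle this cannot happen, because the product is a fraction with a small denominator. Algorithm 2 therefore labels regions of small radius, which it grows by the method of Awerbuch and Peleg [1].

```
Algorithm 2: Sort-Group
1  compute the buckets and order them by radix sort
2  while some node s has not been scanned do          // a new region
3      Z ← {s};  q_s ← 1
4      repeat
5          Y ← Z
6          foreach v ∈ Y that has not been scanned do
7              mark v scanned
8              foreach unassigned bucket containing a pair (v, i) do
9                  assign the bucket to this region
10                 foreach pair (u, j) in the bucket do
11                     move (u, j) to a list attached to u
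12                     if u ∉ Z then add u to Z;  q_u ← q_v · i / j
13     until |Z| ≤ D^(1/4) · |Y|
14     sort Z by decreasing a_u / q_u, breaking ties by identifier
15     foreach u ∈ Z in this order do
16         move each pair attached to u to the end of its bucket
17 return the buckets, concatenated by decreasing index
```

Labels are local to a region and are stored as fractions. The set $Y$ is a prefix of the queue that holds $Z$, so Line 5 only records a position.

**Lemma 4.** *Algorithm 2 returns the pairs of the group in sorted order.*

*Proof.* Every node is eventually scanned, so every bucket is assigned to exactly one region. All nodes of that bucket belong to the final set $Z$ of this region. It suffices to show that Lines 14–16 order the bucket correctly.

Suppose that the loop in Lines 4–13 runs for $t$ rounds. Each of the first $t-1$ rounds enlarges $Z$ by a factor greater than $D^{1/4}$. Hence $D^{(t-1)/4}\le m$, which gives $t\le r$. Every label $q_u$ is thus obtained from $q_s=1$ by at most $r$ executions of Line 12. Its numerator and denominator are at most $D^r$.

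Let $e_u=a_u/q_u$. When Line 12 labels $u$ from $v$, we have $e_u/e_v=ja_u/(ia_v)$. By (1), it follows that $|\ln(e_u/e_s)|\le r/M$ for every $u\in Z$.

Now take any two pairs $(u,j)$ and $(v,i)$ in a bucket assigned to this region. We have the identity
$$\frac{j\,q_u}{i\,q_v}=\frac{j\,a_u}{i\,a_v}\cdot\frac{e_v}{e_u}.\tag{2}$$
The logarithm of the right side has absolute value less than $(2r+1)/M<D^{-(2r+1)}$. The left side is a quotient $P/Q$ of positive integers, both at most $D^{2r+1}$. If $P\ne Q$, then
$$|\ln(P/Q)|\ \ge\ 1/\max\{P,Q\}\ \ge\ D^{-(2r+1)},$$
a contradiction. So the left side of (2) equals $1$, and
$$\frac{j\,a_u}{i\,a_v}=\frac{e_u}{e_v}.$$
The two pairs therefore compare exactly as their nodes do in Line 14, including ties. □

**Lemma 5.** *Algorithm 2 takes $O(mD+mD^{1/4}\log m)$ time.*

*Proof.* Line 1 takes $O(mD+m\log(mD))$ time. Each node is scanned once, and each bucket is emptied and refilled once. So Lines 2–13 and 15–17 take $O(mD)$ time in total.

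After a node is scanned, all its buckets are assigned, so it cannot enter a later region. Hence the final sets $Y$ of different regions are disjoint. By Line 13, the final sets $Z$ satisfy
$$\sum|Z|\le D^{1/4}\sum|Y|\le D^{1/4}m.$$
The labels have numerators and denominators at most $Dm^4$, so each comparison in Line 14 is one cost test. All executions of Line 14 together take $O(D^{1/4}m\log m)$ time. □

**Lemma 6.** *Given the nodes sorted by cost, the pairs of the large nodes can be partitioned into $O(\log(N+n))$ chains in $O(N+n)$ time.*

*Proof.* In a class of large nodes, $D>\ell^{4/3}$, so $D^{1/4}\log_2m\le D^{1/4}\ell\le D$. By Lemma 5, a group takes $O(mD)$ time. Each of its nodes has $d_v>D/2$, so $mD$ is less than twice its number of original pairs. In particular, all integers used are at most $N^{O(1)}$. The groups together take $O(N)$ time, and each class contributes two chains. □

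Sorting the costs and applying Lemmas 3 and 6 proves Theorem 1.

### 3.4 Upper Bounds for All Prefixes

The same chains support the bound $U$. We use a result of Frederickson and Johnson [11]: given $h$ sorted arrays, the $s$-th element of their union can be found in $O(h+s)$ time. Scanning the arrays then yields the first $s$ elements, as an unordered set, in the same time.

**Lemma 7.** *Given $h\ge1$ chains, all values $U(S_i)$ can be computed during Algorithm 1 in $O(N+nh)$ further time.*

*Proof.* Give a pair $(v,j)$ the *weight* $c(v)$ if $j=g_v$, and weight $0$ otherwise. This applies to all nodes, whether or not they have been examined.

Let $P$ be the longest prefix of the order of all pairs whose total weight is at most $B$. Let $C$ be that weight, and let $W$ be the sum of $g_v$ over the pairs of positive weight in $P$. A fractional knapsack is solved by taking items in order of ratio. Hence
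$$U(S)=\Lambda(S)+W+(B-C)\,\lambda,$$
where $\lambda$ is the ratio of the first pair outside $P$. That pair has positive weight, since $P$ is maximal. If no such pair exists, we set $\lambda=0$.

We represent $P$ by a flag on each pair and a second cursor in each chain. A decrement of $g_v$ moves the weight $c(v)$ from $(v,j)$ to the later pair $(v,j-1)$, or removes it if $j=1$. The flags let us update $C$ and $W$ in $O(1)$ time. No prefix gains weight, so $P$ can only grow.

We extend $P$ at the start and after every selected seed. For $s=h,2h,4h,\dots$, find the first $s$ pairs outside $P$. Stop when their weight exceeds $B-C$, or when they include all remaining pairs. Among these pairs, weighted selection by repeated median finding identifies the new end of $P$ in $O(s)$ time.

If $t$ pairs join $P$, then the last value of $s$ is at most $\max\{h,2t\}$. The extension, including the search for $\lambda$, therefore takes $O(h+t)$ time. There are at most $n+1$ extensions, and each pair joins $P$ at most once. □

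## 4. TIME COMPLEXITY ANALYSIS

The Greedy+Max algorithm augments each $S_i$ by the node of largest marginal coverage that still fits, if there is one, and returns the best resulting set. Its coverage is at least half of the optimum under budget $B$ [22].

**Theorem 2.** *For arbitrary positive real costs, in the model of Section 2.1, a deterministic algorithm computes the following in $O(N+n\log n)$ time:*

1. *the seeds chosen by budgeted greedy, in order;*
2. *the bound $U(S_i)$ for every prefix $S_i$;*
3. *the Greedy+Max solution.*

*Proof.* Theorem 1 gives $h=O(\log(N+n))$ chains. Since $\ln(N+n)\le\ln n+N/n$, we have $nh=O(N+n\log n)$. Items 1 and 2 follow from Lemmas 1 and 7.

For item 3, keep the nodes that still fit in doubly linked lists indexed by $g_v$. A decrement moves a node to the next lower list. As the remaining budget shrinks, delete nodes in decreasing order of cost. The highest nonempty list only moves down, so all augmenting nodes are found in $O(N+n)$ time. We record the best prefix and its augmenting node, and build that one set at the end. □

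For integer costs, the comparison sort can be replaced by any integer sort. Consider a word RAM with multiplication and division, and word size $w\ge\log_2(N+n)$. Let $\mathrm{Sort}(n)\ge n$ be the time that a given algorithm needs to sort $n$ words.

**Theorem 3.** *If each cost is a positive one-word integer and $B$ occupies $O(1)$ words, then all three outputs of Theorem 2 can be computed in $O(N+\mathrm{Sort}(n))$ time. Conversely, sorting $n$ positive one-word integers reduces in linear time to computing the greedy order on an instance with $N=n$.*

The proof is in the appendix. With known sorting algorithms, the time is $O(N+n\log\log n)$ deterministically [14], and $O(N+n\sqrt{\log\log n})$ in expectation [15].

**Theorem 4.** *Let $N\ge n$. In the model of Section 2.1, every deterministic algorithm that reports the greedy seeds in order needs $\Omega(N+n\log n)$ time in the worst case.*

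*Proof.* Let every RR set be a singleton, and let the budget be large enough to buy all nodes.

First, put each of $n-1$ nodes in one RR set, and the last node in all remaining ones. Greedy lists the first $n-1$ nodes by increasing cost, so there are at least $(n-1)!$ possible outputs. Each test on the costs has at most three outcomes, so $\Omega(n\log n)$ tests are needed.

Second, let $u$ and $v$ have equal cost, and let each RR set be $\{u\}$ or $\{v\}$. The first seed is the node that occurs more often. Determining it requires reading at least $N/2$ entries in the worst case. The larger of the two lower bounds is at least half of their sum. □

Section 3.3 also gives a sorting result of independent interest.

**Corollary 1.** *Let $a_1,\dots,a_n$ be positive reals and let $D>\ell^{4/3}$ be an integer. In the model of Section 2.1, the $nD$ products $j\,a_v$ with $1\le j\le D$ can be sorted in $O(nD)$ time. In particular, the time is $O(n^2)$ for $D=n$.*

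*Proof.* Take $d_v=D$ for every $v$. Sorting the $a_v$ takes $O(n\ell)=O(nD)$ time. All nodes are large and lie in one class, so Lemma 6 produces two chains. Merge them. □

## 5. RELATED WORK

Khuller et al. [17] analyze budgeted greedy for coverage, and Bian et al. [4] combine it with reverse sampling and refined upper bounds. Tang et al. [20] study the same kind of bound for general submodular functions. A recent computer-assisted proof by Baliga et al. [3] shows that the better of the greedy set and the best single item has approximation ratio exactly $0.42943\ldots$. This holds for every tie rule, so it applies to our output. For equal costs, Zhang [23] obtains nearly linear time for influence maximization as a whole, including sampling. Our results concern the selection step.

Earlier accelerations of greedy relax its choices. Examples are geometric buckets for set cover [9], decreasing thresholds [2, 4], and the linear-time $(1/2-\epsilon)$-approximation of Li et al. [18]. For word-size keys, Thorup's reduction from priority queues to sorting [21] gives an exact implementation, but it pays the per-key cost of sorting on each of the $N$ updates. Theorem 3 pays this cost once per node.

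The $N$ pairs have only $N^{O(n)}$ possible orders. Fredman's argument [12] therefore shows that $O(N+n\log N)$ comparisons suffice to sort them. It yields a decision tree, and does not bound the time needed to decide which comparisons to make. Later decision trees for $X+Y$ sorting [16] have the same limitation. Our algorithm bounds the total time, and uses cost tests whose multipliers are larger than those occurring in the input. The same pairs appear in divisor methods of apportionment, where Cheng and Eppstein [7] select a single order statistic in linear time.

The factorization in Lemma 2 comes from Erdős [10], and the stopping rule for regions comes from Awerbuch and Peleg [1]. We are not aware of an earlier use of either idea for implementing greedy selection or for sorting multiples of real numbers.

## 6. CONCLUSIONS

On a given sample of equally weighted RR sets, arbitrary node costs add only the price of one sort to exact greedy selection and to all its prefix bounds.

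Two questions remain open. Our lower bound uses the order of the seeds, so it does not exclude an $O(N+n)$ algorithm for the unordered seed set. Also, for real costs and arbitrary $d_v$, we obtain logarithmically many chains. We do not know whether a single sorted chain can always be produced in $O(N+n\log n)$ time.

## 7. APPENDIX

**Proof of Lemma 2.** If $j\le F$, take $i=j$ and $k=1$. Now let $j>F$.

If $j$ has a prime factor that is at least $D_0^{1/3}$, let $i$ be that prime. Otherwise, multiply the prime factors of $j$ one at a time, with multiplicity, until the product first reaches $D_0^{1/3}$. Let $i$ be this product. It is less than $D_0^{1/3}\cdot D_0^{1/3}=F$, so it is basic.

In both cases $i\ge D_0^{1/3}$, and hence $k=j/i\le D_0^{2/3}=F$. □

**Proof of Theorem 3.** Sort the costs. A further $O(n)$-time radix sort by cost rank and identifier settles ties. For the small nodes, form one chain for each multiplier $j\le D_0$, in $O(N+n)$ time. For the large nodes, apply Lemma 6. A cost test involves integers of $O(w)$ bits and takes $O(1)$ time. We now have $O(D_0+\log(N+n))=w^{O(1)}$ chains.

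Give $(v,j)$ the integer key $\lfloor2^{2w}j/c(v)\rfloor$, extended by the reversed identifier to break ties. Distinct ratios of nodes $u$ and $v$ differ by at least $1/(c(u)c(v))>2^{-2w}$. So decreasing key order is exactly the order of the pairs. Each key occupies $O(1)$ words.

Pătraşcu and Thorup [19] maintain a set of $w^{O(1)}$ integers under insertion, deletion and selection in $O(1)$ deterministic time per operation. Keys of $O(1)$ words add a constant factor. Keeping the heads of the chains in this structure, we merge them into one chain in $O(N+n)$ time. Lemmas 1 and 7 now apply with $h=1$, and the bounds $U(S_i)$ are reported as fractions. Greedy+Max is computed as in Theorem 2.

For the converse, use the given integers as costs. Put each node in one singleton RR set, and let $B$ be the sum of the costs. The greedy order is then the sorted order. □

## 8. REFERENCES

[1] B. Awerbuch and D. Peleg. Sparse partitions. In *FOCS*, 1990.

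[2] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

[3] K. Baliga, A. Xie, and A. Byju. Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$. arXiv:2611.13575, 2026.

[4] S. Bian, Q. Guo, S. Wang, and J. X. Yu. Efficient algorithms for budgeted influence maximization on massive social networks. *PVLDB*, 13(9):1498–1510, 2020.

[5] C. Borgs, M. Brautbar, J. T. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

[6] G. S. Brodal, S. Chaudhuri, and J. Radhakrishnan. The randomized complexity of maintaining the minimum. *Nordic J. Comput.*, 3(4), 1996.

[7] Z. Cheng and D. Eppstein. Linear-time algorithms for proportional apportionment. In *ISAAC*, 2014.

[8] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 4(3), 1979.

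[9] G. Cormode, H. Karloff, and A. Wirth. Set cover algorithms for very large datasets. In *CIKM*, 2010.

[10] P. Erdős. On sequences of integers no one of which divides the product of two others and on some related problems. *Mitt. Forsch.-Inst. Math. Mech. Univ. Tomsk*, 2, 1938.

[11] G. N. Frederickson and D. B. Johnson. The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *J. Comput. Syst. Sci.*, 24(2), 1982.

[12] M. L. Fredman. How good is the information theory bound in sorting? *Theor. Comput. Sci.*, 1(4), 1976.

[13] M. L. Fredman and R. E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *J. ACM*, 34(3), 1987.

[14] Y. Han. Deterministic sorting in $O(n\log\log n)$ time and linear space. *J. Algorithms*, 50(1), 2004.

[15] Y. Han and M. Thorup. Integer sorting in $O(n\sqrt{\log\log n})$ expected time and linear space. In *FOCS*, 2002.

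[16] D. M. Kane, S. Lovett, and S. Moran. Near-optimal linear decision trees for $k$-SUM and related problems. *J. ACM*, 66(3), 2019.

[17] S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. *Inf. Process. Lett.*, 70(1), 1999.

[18] W. Li, M. Feldman, E. Kazemi, and A. Karbasi. Submodular maximization in clean linear time. In *NeurIPS*, 2022.

[19] M. Pătraşcu and M. Thorup. Dynamic integer sets with optimal rank, select, and predecessor search. In *FOCS*, 2014.

[20] J. Tang, X. Tang, A. Lim, K. Han, C. Li, and J. Yuan. Revisiting modified greedy algorithm for monotone submodular maximization with a knapsack constraint. *Proc. ACM Meas. Anal. Comput. Syst.*, 5(1), 2021.

[21] M. Thorup. Equivalence between priority queues and sorting. *J. ACM*, 54(6), 2007.

[22] G. Yaroslavtsev, S. Zhou, and D. Avdiukhin. "Bring your own greedy"+max: Near-optimal 1/2-approximations for submodular knapsack. In *AISTATS*, 2020.

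[23] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.
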